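# SHARP WEIGHT MOMENT CONDITIONS FOR $L^p$ CONVERGENCE OF TRIMMED PARTICLE FILTERS, UNIFORMLY OVER UNBOUNDED TEST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Particle filters with unbounded importance weights can converge slowly for unbounded test functions, even when all weight moments are finite. Mbalawata & Särkkä (2014) stated an $L^4$ bound for a thresholded filter under a seventh order weight moment condition. We keep their thresholds, which are known lower bounds on the predictive likelihoods, and discard the $k$ heaviest particles at each step. For $k=1$, a bounded conditional third moment gives a fourth moment error $O(N^{-2})$ at each fixed time, uniformly over the unit ball of $L^4$ of the posterior. The order three cannot be lowered, and the bound can fail without discarding. More generally, let the likelihoods be bounded, $2\le p\le s$, $s>2$ and $k\ge p-1$. With no weight moment condition, we find the exact order of the worst $L^p$ error over a finite horizon and over path functionals in the unit ball of $L^s$. No estimator based on comparably distributed particles has a better order. Under strong mixing and time-uniform moment and threshold conditions, a variant of the filter attains the Monte Carlo rate uniformly in time for functions of the current state.

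***Index Terms***— Particle filter convergence, unbounded importance weights, moment conditions, trimming, effective sample size

## 1. INTRODUCTION

Filtering is the task of inferring a hidden Markov state $x_t\in\mathbb R^n$ from noisy measurements $y_t$. We consider the model

$$x_0\sim\pi_0,\qquad x_t\sim f_t(x_t\mid x_{t-1}),\qquad y_t\sim g_t(y_t\mid x_t),\tag{1}$$

where $f_t$ is a Lebesgue density and the measurements are held fixed. Let $\pi_t$ be the posterior law of the path $x_{0:t}$ given $y_{1:t}$. Its last marginal is the filtering distribution $\pi_{t|t}$.

Write $(\nu,\phi)=\int\phi\,\mathrm d\nu$, and let $Z_t=p(y_t\mid y_{1:t-1})\in(0,\infty)$ be the predictive likelihood. The Bayesian recursion is $(\pi_t,\phi)=(\pi_{t-1},Q_t\phi)$, where

$$Q_t\phi(x_{0:t-1})=\frac1{Z_t}\int\phi(x_{0:t})\,g_t(y_t\mid x_t)\,f_t(x_t\mid x_{t-1})\,\mathrm dx_t.\tag{2}$$

In this paper we ask when an approximation $\pi_t^N$ with $N$ particles satisfies

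$$\mathrm E\big|(\pi_t^N,\phi)-(\pi_t,\phi)\big|^4\le C\,\frac{(\pi_t,|\phi|^4)}{N^2}\tag{3}$$

with one constant for all $\phi\in L^4(\pi_t)$, and what the best rate is when (3) is out of reach. For a function of $x_t$ alone, $\pi_t$ can be replaced by $\pi_{t|t}$ on both sides.

## 2. PARTICLE FILTERING

A particle filter moves its particles with an importance density $q_t$, which may depend on the measurements and is positive wherever $g_tf_t$ is. It then weights them by

$$w_t=\frac{g_t(y_t\mid x_t)\,f_t(x_t\mid x_{t-1})}{q_t(x_t\mid x_{t-1})}\tag{4}$$

and resamples. Put $W_t=w_t/Z_t$. Let $\eta_t$ be the law of $x_{0:t}$ when $x_{0:t-1}\sim\pi_{t-1}$ and $x_t\sim q_t(\cdot\mid x_{t-1})$. Then $\mathrm d\pi_t=W_t\,\mathrm d\eta_t$.

The theory for bounded weights and bounded test functions is presented in [1]. Unbounded test functions with bounded weights are treated in [2–4]. For time-homogeneous models with bounded weights and Lyapunov conditions, [5] gives bounds that are also uniform in time.

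For unbounded weights and bounded test functions, [6] proves the $L^4$ rate under a bounded conditional fourth moment. For a single importance sampling step, [7, 8] allow both to be unbounded. Theorem 2.2 of [8] gives the $L^p$ rate $N^{-1/2}$ when the weight and the test function have $a$ and $b$ moments under the proposal and $2\le p\le ab/(a+b+2)$. For $p=4$ this requires at least four weight moments.

## 3. MODIFIED PARTICLE FILTER

The filter of Hu, Schön and Ljung [2] redraws the particles until their mean weight reaches a threshold $\gamma_t<Z_t$. Mbalawata and Särkkä [9, Theorem 4.5] state that this filter has fourth moment error $O(N^{-2})$. They assume that $f_t$, $g_t$ and $|\phi|^4g_t$ are bounded, and they use a bound on the conditional seventh moment of $w_t$. Their constant depends on $\phi$. Section 5 shows that these hypotheses do not in fact suffice for that filter.

We therefore change the modification. Algorithm 1 keeps the thresholds and the mixture proposals of [9]. In place of the redrawing loop, it discards the heaviest particles and records any shortfall of the mean weight in a scalar $\lambda_t$.

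---

**Algorithm 1** Trimmed Particle Filter

Fix integers $N>k\ge0$, thresholds $\gamma_t>0$ and a doubly stochastic $N\times N$ matrix $(\alpha^i_j)$, for example the identity.

1. Draw $z_0^1,\dots,z_0^N$ independently from $\pi_0$. Set $\lambda_0=1$, $\pi_0^N=N^{-1}\sum_i\delta_{z_0^i}$ and $t=1$.
2. Independently for each $i$, choose $j$ with probability $\alpha_j^i$ and extend the path $z_{t-1}^j$ by a draw from $q_t$. Call the result $\xi_t^i$.
3. Compute the weights $w_t(\xi_t^i)$ and set the $k$ largest to zero, breaking ties by index. Let $S_t$ be the sum of the remaining weights. Let $\mu_t$ be the probability measure on the $\xi_t^i$ proportional to these weights, or the uniform one if $S_t=0$.
4. Set $\lambda_t=\min\{1,\lambda_{t-1}S_t/(N\gamma_t)\}$ and $\tilde\pi_t^N=\lambda_t\mu_t$.
5. Draw $z_t^1,\dots,z_t^N$ independently from $\mu_t$, and set $\pi_t^N=\lambda_tN^{-1}\sum_i\delta_{z_t^i}$.
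6. Increase $t$ by one and go to step 2.

---

For filtering, only the last state of each path needs to be stored. The output has mass $\lambda_t\le1$. This protects against the event that all particles land where the posterior is negligible, and where the norm of $\phi$ says little about its values.

Altering large weights is an established idea. It appears as truncation [10], clipping at an order statistic [11], adaptive winsorization [12] and Pareto smoothing [13], and the last has been explored within sequential Monte Carlo [14]. Removing a fixed number of extreme terms from a sum is classical [15]. Our contribution is the sharp analysis of the resulting filter, uniformly over unbounded test functions.

## 4. CONVERGENCE RESULT

Fix an integrability exponent $2<s\le\infty$ and a finite error exponent $2\le p\le s$. Put

$$r=\frac{2(s-1)}{s-2},\qquad\theta=\frac ps,$$

with $r=2$ and $\theta=0$ if $s=\infty$. We will use the identities

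$$(1-1/r)(1-1/s)=1/2,\qquad r(p/2-\theta)=p-\theta.$$

The setting of (3) is $p=s=4$ and $r=3$. Each assumption below is imposed, where cited, at all times up to the one considered.

**Assumption 4.1.** *The thresholds satisfy $\kappa_t:=Z_t/\gamma_t\ge1$.*

**Assumption 4.2.** *We have $b_t:=\sup Q_t1<\infty$.*

**Assumption 4.3.** *We have $M_t:=\sup_{x_{t-1}}\mathrm E[W_t^r\mid x_{t-1}]<\infty$, where the expectation is over $q_t$.*

Assumption 4.2 holds if $g_t$ is bounded, and it also follows from Assumption 4.3. Note that $b_t\ge1$.

To treat weights without moment conditions, define $\epsilon_t\in(0,1]$ and $N_t$ by

$$\Big(\pi_t,\min\Big\{1,\frac{W_t}{N\epsilon_t}\Big\}^{r-1}\Big)=\epsilon_t,\qquad N_t=\epsilon_t^{-r/(r-1)}.\tag{5}$$

The left side of the first equation is continuous and nonincreasing in $\epsilon_t$ and tends to one at zero, so there is exactly one solution. The number $N_t$ is a deterministic analogue of the order $r$ effective sample size of Huggins and Roy [16].

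As $N\to\infty$, (5) shows that $\tau=N\epsilon_t$ increases to infinity. Hence $N_t\to\infty$ by dominated convergence, and

$$(N/N_t)^{r-1}=\tau^r/N=(\pi_t,\min\{\tau,W_t\}^{r-1})\ \uparrow\ (\eta_t,W_t^r).\tag{6}$$

Thus $N_t=O(N)$ always, and $N_t\asymp N$ exactly when $(\eta_t,w_t^r)<\infty$. Put $N_t^*=\min\{N,N_1,\dots,N_t\}$.

Writing $\|X\|_p=(\mathrm E|X|^p)^{1/p}$, we study the worst-case error

$$e_t(N)=\sup\big\{\|(\pi_t^N,\phi)-(\pi_t,\phi)\|_p:\ \|\phi\|_{L^s(\pi_t)}\le1\big\}.\tag{7}$$

By Jensen's inequality, the error of $\tilde\pi_t^N$ is at most that of $\pi_t^N$. The positive constants $c$ and $C$ never depend on $N$, $\alpha$ or the test functions.

**Theorem 4.4.** *Consider Algorithm 1 under Assumption 4.1.*

*i. If Assumption 4.2 holds and $k\ge p-1$, then $e_t(N)\le C(N_t^*)^{-1/2}$ for all $N>k$. In particular, $e_t(N)\to0$.*

*ii. If Assumption 4.3 holds and $k\ge p/2-1$, then $e_t(N)\le CN^{-1/2}$ for all $N>k$.*

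The proof uses two standard facts about independent variables $Y_i$. First, symmetrization and Khintchine's inequality give the Marcinkiewicz–Zygmund bound

$$\Big\|\sum_i(Y_i-\mathrm EY_i)\Big\|_p\le C_p\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_p.\tag{8}$$

Second, if $0\le Y_i\le\Delta$ and $Y=\sum_iY_i$, then for every $m\ge1$,

$$\|Y\|_m\le C_m(\Delta+\mathrm EY).\tag{9}$$

Indeed, $e^x\le1+2x$ on $[0,1]$ implies $\mathrm E\exp\{Y/(\Delta+\mathrm EY)\}\le e^2$.

The next lemma describes one trimming step.

**Lemma 4.5.** *Let $\xi_1,\dots,\xi_N$ be independent, let $v\ge0$ be measurable, and put $v_i=v(\xi_i)$. Let $U=\sum_iv_i\delta_{\xi_i}$ and $\rho=\mathrm EU$. Let $T$ be $U$ with the $k$ terms of largest $v_i$ removed. Suppose that, for some $\beta\in[1,r]$ and $\Delta>0$,*

$$\sum_i\mathrm E\min\{(v_i/\Delta)^\beta,(v_i/\Delta)^r\}\le1.\tag{10}$$

*Then the following hold, with $C$ depending only on $k,p,s,\beta$.*

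*a. For functions $\psi\ge0$ and $0\le h\le1$, and for $0\le m\le k\beta$,*

$$\mathrm E[(T,\psi)(T,h)^m]\le C(\rho,\psi)\{\Delta+(\rho,h)\}^m.$$

*b. If $\beta(k+1-\theta)\ge p-\theta$, then*

$$\|(T,\phi)-(\rho,\phi)\|_p\le C\Delta^{1-1/s}\|\phi\|_{L^s(\rho)}.$$

*Proof.* Order the values as $v_{(1)}\ge\dots\ge v_{(N)}$ and put $u_l=(v_{(l)}/\Delta)1\{v_{(l)}>\Delta\}$. Independence and (10) give

$$\mathrm Eu_l^{l\beta}\le\sum_{|I|=l}\ \prod_{i\in I}\mathrm E\big[(v_i/\Delta)^\beta1\{v_i>\Delta\}\big]\le\frac1{l!}.$$

Each $u_l$ is zero or exceeds one. So for $l\ge j\ge1$ we have $\|u_l\|_{j\beta}\le(l!)^{-1/(j\beta)}$, which is summable in $l$. Define

$$R_j(h)=\Delta+\sum_iv_ih(\xi_i)1\{v_i\le\Delta\}+\Delta\sum_{l\ge j}u_l.$$

Then $(T,h)\le R_{k+1}(h)$. By (9) and Minkowski's inequality,

$$\|R_j(h)\|_{j\beta}\le C_j\{\Delta+(\rho,h)\}.\tag{11}$$

For $k\ge1$, let $R_k^{-i}(h)$ be $R_k(h)$ computed with $v_i$ replaced by zero. It is independent of $\xi_i$ and is at most $R_k(h)$. Restoring one value shifts the ranks of the others by at most one, so

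$$R_{k+1}(h)\le\Delta+R_k^{-i}(h)\le2R_k^{-i}(h).$$

Use this bound in the $i$th term of $(U,\psi)$, factor the expectation, and apply (11). This gives

$$\mathrm E[(U,\psi)R_{k+1}(h)^m]\le C(\rho,\psi)\{\Delta+(\rho,h)\}^m,\qquad0\le m\le k\beta.\tag{12}$$

For $k=0$, (12) is trivial. Since $T\le U$, part a follows.

For part b, let $\chi=\min\{1,v/\Delta\}^{r-1}$. By (10), $(\rho,\chi)\le\Delta$. Put

$$D=R_{k+1}(\chi),\qquad A=(U,|\phi|^s)^{1/s},\qquad Y_i=v_i\phi(\xi_i)1\{v_i\le\Delta\}.$$

If $s=\infty$, take $A=\|\phi\|_{L^\infty(\rho)}$ instead. The error $(T,\phi)-(\rho,\phi)$ equals $\Pi_1-\Pi_2+\Pi_3-\Pi_4$, where

$$\Pi_1=\sum_i(Y_i-\mathrm EY_i),\qquad\Pi_2=\sum_{i\text{ removed}}Y_i,$$

$$\Pi_3=(T,\phi1\{v>\Delta\}),\qquad\Pi_4=(\rho,\phi1\{v>\Delta\}).$$

Since $\sum_iv_i^r1\{v_i\le\Delta\}\le\Delta^{r-1}D\le D^r$, Hölder's inequality gives

$$\sum_iY_i^2\le A^2\Big(\sum_iv_i^r1\{v_i\le\Delta\}\Big)^{1-2/s}\le A^2D^{2-2/s}.$$

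Hence $\|\Pi_1\|_p\le C\|AD^{1-1/s}\|_p$ by (8), and $|\Pi_2|\le\sqrt k\,AD^{1-1/s}$ by the Cauchy–Schwarz inequality. Because $\chi=1$ on $\{v>\Delta\}$, Hölder's inequality also gives

$$|\Pi_3|\le AD^{1-1/s},\qquad|\Pi_4|\le\Delta^{1-1/s}\|\phi\|_{L^s(\rho)}.$$

It remains to bound $\|AD^{1-1/s}\|_p$. We have $D/\Delta\ge1$, and by hypothesis $p-\theta\le\theta k\beta+(1-\theta)(k+1)\beta$. For $s<\infty$, Hölder's inequality, (12) and (11) therefore yield

$$\mathrm E\big[A^p(D/\Delta)^{p-\theta}\big]\le\Big(\mathrm E\big[A^s(D/\Delta)^{k\beta}\big]\Big)^\theta\Big(\mathrm E\big[(D/\Delta)^{(k+1)\beta}\big]\Big)^{1-\theta}\le C\|\phi\|^p_{L^s(\rho)}.$$

For $s=\infty$, $A$ is constant and (11) alone gives the final bound. ∎

*Proof of Theorem 4.4.* Fix a horizon $\bar t$ and consider $t\le\bar t$. Put $d=(N^*_{\bar t})^{-(r-1)/r}$ in case i and $d=N^{-(r-1)/r}$ in case ii. In both cases $d\ge1/N$ and $d^{1-1/s}\ge N^{-1/2}$. We must show that $e_t(N)\le Cd^{1-1/s}$.

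Set $\tilde\pi_0^N=\pi_0$, so that the initialization is a resampling step. Let $\mathcal F_{t-1}$ be generated by all draws up to and including the resampling at time $t-1$. Conditionally on $\mathcal F_{t-1}$, we use Lemma 4.5 with the particles $\xi_t^i$ and $v=\lambda_{t-1}W_t/N$. Call the resulting measures $\rho_t$ and $T_t$. Double stochasticity of $\alpha$ and step 4 give

$$(\rho_t,\phi)=(\pi_{t-1}^N,Q_t\phi),\qquad\tilde\pi_t^N=\frac{T_t}{\max\{(T_t,1),1/\kappa_t\}}\le\kappa_tT_t.\tag{13}$$

With $K_t=\kappa_1\cdots\kappa_t$ and $K_0=1$, induction gives the inequalities of measures

$$\mathrm E\rho_t\le K_{t-1}\pi_t,\qquad\mathrm E\pi_t^N=\mathrm E\tilde\pi_t^N\le K_t\pi_t.\tag{14}$$

In particular, a $\pi_t$-null set almost surely receives no mass from these random measures.

*Prediction and trimming steps.* We claim that

$$\|(T_t,\phi)-(\rho_t,\phi)\|_p\le Cd^{1-1/s}\|\phi\|_{L^s(\pi_t)}.\tag{15}$$

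In case ii, (10) holds with $\beta=r$ and $\Delta=M_t^{1/r}d$. The hypothesis of Lemma 4.5b is then exactly $k+1\ge p/2$. The lemma, Jensen's inequality and (14) give (15).

In case i, let

$$\chi_t=\min\{1,W_t/(N\epsilon_t)\}^{r-1},\qquad\Delta_t=d+(\rho_t,\chi_t).$$

Here $(\pi_t,\chi_t)=\epsilon_t\le d$. Since $v/\Delta_t\le W_t/(N\epsilon_t)$, the left side of (10) with $\beta=1$ and $\Delta=\Delta_t$ is at most $(\rho_t,\chi_t)/\Delta_t\le1$. The lemma thus applies, but $\Delta_t$ is random and is correlated with $(\rho_t,|\phi|^s)$.

To handle this, call a random measure $\nu$ on paths $x_{0:t}$ *controlled* if

$$\mathrm E\big[(\nu,\psi)\{d+(\nu,h)\}^{p-1}\big]\le C(\pi_t,\psi)\{d+(\pi_t,h)\}^{p-1}\tag{16}$$

for all deterministic $\psi\ge0$ and $0\le h\le1$. By scaling, the upper bound on $h$ may be any fixed constant. The measure $\tilde\pi_0^N$ is controlled, and the property passes through one cycle of the algorithm as follows.

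- Suppose that $\tilde\pi_{t-1}^N$ is controlled, and condition on everything before it is resampled. Then $(\pi^N_{t-1},h)$ is a sum of independent terms in $[0,d]$. In the $i$th term of $(\pi_{t-1}^N,\psi)$, bound the $i$th of these by $d$ and apply (9) to the others. The conditional expectation of the integrand in (16) is at most $C(\tilde\pi_{t-1}^N,\psi)\{d+(\tilde\pi_{t-1}^N,h)\}^{p-1}$. So $\pi_{t-1}^N$ is controlled.
- Apply this to $Q_t\psi$ and $Q_th\le b_t$. By (13) and the Bayesian recursion, $\rho_t$ is controlled.
- Lemma 4.5a with $m=0$ and $m=p-1\le k$ gives
$$\mathrm E\big[(T_t,\psi)\{d+(T_t,h)\}^{p-1}\mid\mathcal F_{t-1}\big]\le C(\rho_t,\psi)\{d+(\rho_t,h+\chi_t)\}^{p-1}.$$
Since $(\pi_t,\chi_t)\le d$, the measure $T_t$ is controlled. By (13), so is $\tilde\pi_t^N$.

Now take $\nu=\rho_t$ and $h=\chi_t$ in (16). This gives

$$\mathrm E[(\rho_t,\psi)\Delta_t^{p-1}]\le C(\pi_t,\psi)\,d^{p-1}.$$

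The choice $\psi=\chi_t$ shows that

$$\mathrm E\Delta_t^p\le2^p\big(d^p+\mathrm E[(\rho_t,\chi_t)\Delta_t^{p-1}]\big)\le Cd^p.$$

For $s<\infty$, Lemma 4.5b and Hölder's inequality give

$$\begin{aligned}\mathrm E|(T_t,\phi)-(\rho_t,\phi)|^p&\le C\,\mathrm E\big[(\rho_t,|\phi|^s)^\theta\Delta_t^{p-\theta}\big]\\&\le C\big(\mathrm E[(\rho_t,|\phi|^s)\Delta_t^{p-1}]\big)^\theta\big(\mathrm E\Delta_t^p\big)^{1-\theta}\\&\le Cd^{p-\theta}\|\phi\|_{L^s(\pi_t)}^p.\end{aligned}$$

For $s=\infty$, the lemma and the bound on $\mathrm E\Delta_t^p$ suffice. This proves (15).

*Update step.* Hölder's inequality gives $\|Q_t\phi\|_{L^s(\pi_{t-1})}\le b_t\|\phi\|_{L^s(\pi_t)}$. So by (13) and (15),

$$\|(T_t,\phi)-(\pi_t,\phi)\|_p\le\big(Cd^{1-1/s}+b_te_{t-1}(N)\big)\|\phi\|_{L^s(\pi_t)}.\tag{17}$$

Since $\kappa_t\ge1$, the denominator in (13) is at least as close to one as $(T_t,1)$ is. Therefore

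$$|(\tilde\pi_t^N,\phi)-(\pi_t,\phi)|\le\kappa_t\big(|(T_t,\phi)-(\pi_t,\phi)|+|(\pi_t,\phi)|\,|(T_t,1)-1|\big).\tag{18}$$

*Initialization and resampling steps.* Conditional use of (8), followed by Jensen's inequality, gives

$$\mathrm E|(\pi_t^N,\phi)-(\tilde\pi_t^N,\phi)|^p\le CN^{-p/2}\,\mathrm E(\tilde\pi_t^N,|\phi|^p).\tag{19}$$

By (14), the right side is at most $CN^{-p/2}\|\phi\|_{L^s(\pi_t)}^p$. Hence $e_0(N)\le CN^{-1/2}$, and (17)–(19) give $e_t(N)\le C\{d^{1-1/s}+e_{t-1}(N)\}$. Induction completes the proof. ∎

**Remark 4.6.** We have $\lambda_t<1$ only if $(T_t,1)<1/\kappa_t$. If $\gamma_t<Z_t$, then (17) with $\phi=1$ shows that the output is a probability measure with probability tending to one.

We next show that neither the rate nor the number of discarded particles can be improved. Part i uses Bakhvalov's method of random signs (see [17]). It covers nonlinear estimators that know the whole model.

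**Theorem 4.7.**

*i. Let a random element $\omega$ determine paths $X_1,\dots,X_N$ with $\sum_i\mathrm P(X_i\in\cdot)\le KN\eta_t$, where $K\ge1$. Then every measurable map $\Psi$ satisfies*

$$\sup_{\|\phi\|_{L^s(\pi_t)}\le1}\mathrm E\big|\Psi(\omega,\phi(X_1),\dots,\phi(X_N))-(\pi_t,\phi)\big|\ge\frac1{12\sqrt{KN_t}}.$$

*It suffices to use functions of $(x_{t-1},x_t)$, or of $x_t$ alone if $w_t$ depends only on $x_t$.*

*ii. If $k<p-1$, the bound in Theorem 4.4i fails for some model satisfying Assumptions 4.1 and 4.2. If $k<p/2-1$, the bound in Theorem 4.4ii fails for some model satisfying Assumptions 4.1 and 4.3.*

*Proof.* For part i, let $J=\lceil2KN\rceil\le3KN$. Under $\eta_t$, the state $x_t$ has a density. We can therefore partition the space into cells $B_1,\dots,B_J$ of $\eta_t$-measure $1/J$ such that $W_t$ does not increase from one cell to the next. The cells can be defined using only the variables named in the statement.

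Put $a_j=\pi_t(B_j)$ and $a=(\sum_ja_j^r)^{1/r}$. On $B_{j+1}$ we have $W_t\le Ja_j$, so (5) gives

$$\epsilon_t\le a_1+(N\epsilon_t)^{1-r}(\eta_t,W_t^r1_{B_1^c})\le a+\Big(\frac J{N\epsilon_t}\Big)^{r-1}a^r.$$

It follows that $a\ge\frac12(N/J)^{(r-1)/r}\epsilon_t$, and hence

$$a^{1-1/s}\ge\tfrac12(3KN_t)^{-1/2}.\tag{20}$$

Let $h_j=(a_j^{r-1}/a^r)^{1/s}$, with $h_j=1$ if $s=\infty$. Take fair signs $\sigma_j$, independent of each other and of $\omega$, and put $\phi=\sum_j\sigma_jh_j1_{B_j}$. Then $\|\phi\|_{L^s(\pi_t)}=1$ and $\sum_ja_j^2h_j^2=a^{2-2/s}$.

Let $I_j$ be the indicator that $B_j$ contains no $X_i$. Then $\mathrm EI_j\ge1-KN/J\ge1/2$. Given $\omega$ and the signs of the occupied cells, the estimate is fixed, while $(\pi_t,\phi)$ is a constant plus the symmetric variable $\sum_jI_j\sigma_ja_jh_j$. By symmetry and Khintchine's inequality, the mean absolute error is at least

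$$\frac1{\sqrt3}\,\mathrm E\Big(\sum_jI_ja_j^2h_j^2\Big)^{1/2}\ge\frac{\mathrm E\sum_jI_ja_j^2h_j^2}{\sqrt3\,a^{1-1/s}}\ge\frac{a^{1-1/s}}{2\sqrt3}.$$

Some choice of signs has an error at least this large, and (20) proves part i.

For part ii, fix $\zeta>1$. Let $g_1(y_1\mid x)$ be constant in $x$, and take

$$f_1(x\mid x')=(\zeta-1)x^{-\zeta},\qquad q_1(x\mid x')=\zeta x^{-\zeta-1},\qquad x\ge1.$$

The proposed states are independent, $W_1=(\zeta-1)x/\zeta$ and $Q_11=1$. Let $B=[N,\infty)$ and $\phi=N^{(\zeta-1)/s}1_B(x_1)$. This function has norm one because $\pi_{1|1}(B)=N^{1-\zeta}$.

Consider the event that exactly $k+1$ proposed states lie in $B$ and that the values of $W_1$ at the others sum to at most $2N$. By Markov's inequality, its probability is at least

$$\binom N{k+1}N^{-\zeta(k+1)}\big(\tfrac12-N^{1-\zeta}\big).$$

On this event one particle in $B$ survives trimming, with $v\ge(\zeta-1)/\zeta$. By (13), it receives mass at least $v/(v+2)\ge c$. Thus, for large $N$,

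$$e_1(N)^p\ge cN^{-(\zeta-1)(k+1-\theta)}.\tag{21}$$

If $k<p-1$, choose $\zeta\in(1,r)$ with $\zeta(k+1-\theta)<p-\theta$. In (6) we then have $\tau^r/N\asymp\tau^{r-\zeta}$. So $(N_1^*)^{-p/2}\asymp N^{-(\zeta-1)(p-\theta)/\zeta}$, which is of smaller order than (21).

If $k<p/2-1$, then $(r-1)(k+1-\theta)<p/2$. Choose $\zeta>r$ with $(\zeta-1)(k+1-\theta)<p/2$. Assumption 4.3 holds, and (21) excludes the rate $N^{-1/2}$. ∎

**Corollary 4.8.** *Suppose that Assumptions 4.1 and 4.2 hold and $k\ge p-1$. Then, for $t\ge1$ and large $N$,*

$$e_t(N)\ge cN_t^{-1/2},\qquad\max_{1\le u\le t}e_u(N)\asymp\max_{1\le u\le t}N_u^{-1/2}.$$

*In particular, $e_u(N)=O(N^{-1/2})$ for all $1\le u\le t$ if and only if $(\eta_u,w_u^r)<\infty$ for all $1\le u\le t$.*

*Proof.* By Theorem 4.4i with $\phi=1$, the event $\{\lambda_{t-1}\ge1/2\}$ has probability at least $1/2$ for large $N$. By (14),

$$\mathrm E\Big[\lambda_{t-1}\sum_i\delta_{\xi_t^i}\Big]\le K_{t-1}N\eta_t.$$

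So Theorem 4.7i applies conditionally on that event, with $K=4K_{t-1}$. This gives the lower bound. The rest follows from Theorem 4.4i and (6). ∎

**Remark 4.9.** Take $p=s=4$ and impose Assumption 4.1. The bound (3) holds with **one** discarded particle if the conditional third weight moments are bounded. It holds with **three** discarded particles under Assumption 4.2 if the averaged moments $(\eta_u,w_u^3)$ are finite. Neither case needs a bound on $f_t$ or on $|\phi|^4g_t$.

The model above with $\zeta=3$ has all weight moments of order below three. By Theorem 4.7i, no estimator based on its proposed particles satisfies (3), even for functions of $x_1$.

For bounded test functions we have $r=2$. Second moments then suffice for the $L^4$ rate with $k=1$, where [6] uses fourth moments for the untrimmed filter.

The constants so far may grow with $t$. For strongly mixing dynamics, this growth is removed by combining Lemma 4.5 with the telescoping argument of Del Moral and Guionnet [18].

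**Theorem 4.10.** *Suppose that Assumptions 4.1 and 4.3 hold with $\sup_t\kappa_t<\infty$ and $\sup_tM_t<\infty$. Suppose that, for some finite $\Lambda$,*

$$f_t(x\mid x')\le\Lambda f_t(x\mid x'')\qquad\text{for all }t,x,x',x''.$$

*Run Algorithm 1 with $k\ge p/2-1$ and with $\lambda_{t-1}$ replaced by $1$ in step 4. Then there is a constant $C$, independent of $t$, such that every function $\phi\in L^s(\pi_{t|t})$ of $x_t$ satisfies*

$$\|(\pi_t^N,\phi)-(\pi_{t|t},\phi)\|_p\le CN^{-1/2}\|\phi\|_{L^s(\pi_{t|t})}.$$

*Proof.* In this proof, measures are marginals on the current state and constants are independent of time. Put $\nu_t=N^{-1}\sum_i\delta_{z_t^i}$. Now $v=W_t/N$ and $(\rho_t,\phi)=(\nu_{t-1},Q_t\phi)$. The mixing condition gives

$$\Lambda^{-1}(\pi_{t|t},\psi)\le Q_t\psi\le\Lambda(\pi_{t|t},\psi),\qquad\psi\ge0.\tag{22}$$

Hence Lemma 4.5b gives (15) conditionally on $\mathcal F_{t-1}$, with $d^{1-1/s}=N^{-1/2}$.

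Let $\bar\nu_t=\rho_t/(\rho_t,1)$ and $\bar\nu_0=\pi_0$. Since $T_t=(T_t,1)\mu_t$, we have

$$(\rho_t,1)(\mu_t-\bar\nu_t,\phi)=(T_t-\rho_t,\phi)-(\mu_t,\phi)(T_t-\rho_t,1).$$

Use $(\rho_t,1)\ge1/\Lambda$, and apply (8) to the resampling. For bounded $\phi$, this yields

$$\mathrm E\big[|(\nu_t-\bar\nu_t,\phi)|^p\mid\mathcal F_{t-1}\big]\le CN^{-p/2}\sup|\phi|^p.\tag{23}$$

This also holds at $t=0$, with $\mathcal F_{-1}$ trivial.

Fix $t$ and $|\phi|\le1$. For $u\le t$, put

$$H_u=Q_{u+1}\cdots Q_t1,\qquad P_u=(Q_{u+1}\cdots Q_t\phi)/H_u.$$

Then $0<\sup H_u\le\Lambda\inf H_u$. The Markov kernel $Q_{u+1}(x',\mathrm dx)H_{u+1}(x)/H_u(x')$ maps $P_{u+1}$ to $P_u$, and any two of its rows are within a factor $\Lambda^2$ of each other. So the oscillation of $P_u$ is at most $2(1-\Lambda^{-2})^{t-u}$.

Put $c_0=(\pi_{t|t},\phi)$ and $c_{u+1}=(\nu_u,H_uP_u)/(\nu_u,H_u)$, so that $c_{t+1}=(\nu_t,\phi)$. For $u\le t$, the variable $c_u$ is $\mathcal F_{u-1}$-measurable and equals $(\bar\nu_u,H_uP_u)/(\bar\nu_u,H_u)$. Therefore

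$$c_{u+1}-c_u=\frac{(\nu_u-\bar\nu_u,H_u(P_u-c_u))}{(\nu_u,H_u)}.$$

By (23), this difference has $L^p$ norm at most $CN^{-1/2}(1-\Lambda^{-2})^{t-u}$. Summing over $u$ gives

$$\|(\nu_t-\pi_{t|t},\phi)\|_p\le CN^{-1/2}\sup|\phi|.$$

For unbounded $\phi$, apply this at time $t-1$ to $Q_t\phi$, which is bounded by $\Lambda(\pi_{t|t},|\phi|)$ according to (22). With (15), we obtain $\|(T_t-\pi_{t|t},\phi)\|_p\le CN^{-1/2}\|\phi\|_{L^s(\pi_{t|t})}$. Finally, apply (18) and (19), using $\mathrm E\tilde\pi_t^N\le\kappa_t\Lambda\pi_{t|t}$. ∎

## 5. ANALYTICAL EXAMPLES

**Weight moments alone are not enough.** On the state space $[1,\infty)$, let $\pi_0$ be uniform on $[1,2]$ and take

$$f_1(x\mid x')=x^{-2},\qquad q_1(x\mid x')=e^{1-x},\qquad g_1(y_1\mid x)=G(x):=x^3e^{1-x}.$$

This likelihood arises from the bounded density $g_1(y\mid x)=G(x)e^{-2G(x)|y|}$ at $y_1=0$. The weight $w_1=x$ has finite moments of all orders, and $Z_1=2$. Choose $\gamma_1=1$ and $\phi=G^{-1/4}$. Then $\phi^4G=1$ and $(\pi_{1|1},\phi^4)=1/2$, and all assumptions of [9, Theorem 4.5] hold. Since $w_1\ge1$, the filter of [9] always accepts its first batch.

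Consider the event that particle $i$ lies at some $x\in[N,2N]$, while the others lie below $N$ and sum to at most $4N$. These events are disjoint in $i$. For large $N$, the requirement on the other particles has probability at least $1/4$. On such an event particle $i$ has normalized weight at least $1/5$, so the error is at least $\phi(x)/5-1\ge\phi(x)/10$.

The fourth moment of the error before resampling, and hence also after it, is therefore at least

$$cN\int_N^{2N}\phi(x)^4e^{1-x}\,\mathrm dx=cN\int_N^{2N}x^{-3}\,\mathrm dx=\frac{3c}{8N}.$$

Thus the $N^{-2}$ bound of [9] fails as stated. The gap lies in its Equation (19), where an eighth moment of $\phi$ is bounded through a fourth moment norm. For the same model and test function, Algorithm 1 with $k=1$ has fourth moment error $O(N^{-2})$ by Theorem 4.4ii.

**Weights with a point singularity.** On $\mathbb R$, fix $a>0$ and let

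$$f_t(x\mid x')=\tfrac12e^{-|x-\sin x'|},\qquad g_t(y\mid x)=\tfrac12e^{-|y-x|},\qquad q_t(x\mid x')\propto|x|^ae^{-|x|}.$$

Then $w_t\asymp|x|^{-a}e^{-|x|}$ uniformly in $x'$, and $\pi_{t|t}$ has a density of order $e^{-2|x|}$. The case $a=1/2$ gives the singular function used as an illustration in [9, Section 5]. The seventh weight moment is finite only for $a<1/6$.

Take $p=s=4$, $k=3$ and $\gamma_t\le Z_t$. The integral in (6) has order $1$, $\log\tau$ or $\tau^{2-1/a}$, according as $a$ is below, equal to or above $1/2$. For every fixed $t\ge1$, Corollary 4.8 gives

$$e_t(N)^4\asymp\begin{cases}N^{-2},&a<1/2,\\N^{-2}\log N,&a=1/2,\\N^{-3/(1+a)},&a>1/2.\end{cases}$$

If $a<1/2$ and the measurement sequence is bounded, Theorem 4.10 also applies, with $\Lambda=e^2$, $k=1$ and a sufficiently small constant threshold.

## 6. CONCLUSION

Given the thresholds used in [9], discarding the heaviest particle yields the $L^4$ rate under a bounded conditional third weight moment, with one constant for all test functions in $L^4$ of the posterior. Both the moment order and the number of discarded particles are minimal. For bounded likelihoods and $k\ge p-1$, the worst error over path functionals and a finite horizon has the exact order $\max_tN_t^{-1/2}$, with no weight moment condition. These results concern the trimmed filter and require known lower bounds on the predictive likelihoods. Uniformity in time has been shown only for the variant and under the strong mixing hypotheses of Theorem 4.10.

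## REFERENCES

[1] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer, 2004.

[2] X.-L. Hu, T. B. Schön, and L. Ljung, "A basic convergence result for particle filtering," *IEEE Transactions on Signal Processing*, vol. 56, no. 4, pp. 1337–1348, 2008.

[3] X.-L. Hu, T. B. Schön, and L. Ljung, "A general convergence result for particle filtering," *IEEE Transactions on Signal Processing*, vol. 59, no. 7, 2011.

[4] I. S. Mbalawata and S. Särkkä, "On the $L^4$ convergence of particle filters with general importance distributions," in *Proceedings of ICASSP*, 2014.

[5] P. Del Moral, M. Gerber, and A. Jasra, "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[6] I. S. Mbalawata and S. Särkkä, "Moment conditions for convergence of particle filters with unbounded importance weights," *Signal Processing*, vol. 118, 2016.

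[7] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Statistical Science*, vol. 32, no. 3, 2017.

[8] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang, "On importance sampling and independent Metropolis–Hastings with an unbounded weight function," arXiv:2411.09514, 2024.

[9] I. S. Mbalawata and S. Särkkä, "Weight moment conditions for $L^4$ convergence of particle filters for unbounded test functions," in *Proceedings of EUSIPCO*, 2014.

[10] E. L. Ionides, "Truncated importance sampling," *Journal of Computational and Graphical Statistics*, vol. 17, no. 2, 2008.

[11] E. Koblents and J. Míguez, "A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models," *Statistics and Computing*, vol. 25, no. 2, 2015.

[12] P. Orenstein, "Robust importance sampling with adaptive winsorization," *Bernoulli*, vol. 28, no. 4, 2022.

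[13] A. Vehtari, D. Simpson, A. Gelman, Y. Yao, and J. Gabry, "Pareto smoothed importance sampling," *Journal of Machine Learning Research*, vol. 25, 2024.

[14] J. L. Tan, N. D. Walker, and R. G. Everitt, "Exploring Pareto smoothing in sequential Monte Carlo," arXiv:2606.25983, 2026.

[15] T. Mori, "The strong law of large numbers when extreme terms are excluded from sums," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 36, 1976.

[16] J. H. Huggins and D. M. Roy, "Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs," *Bernoulli*, vol. 25, no. 1, 2019.

[17] E. Novak, "Some results on the complexity of numerical integration," arXiv:1409.6714, 2014.

[18] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Annales de l'Institut Henri Poincaré (B)*, vol. 37, no. 2, pp. 155–194, 2001.
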